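\documentclass[11pt]{article}
\usepackage[a4paper,total={6in,9.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]

\title{Sharp Deviation Bounds for Spot Volatility with Microstructure Noise and Volatility Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the probability that an estimator of the spot variance, based on $n$ noisy prices, errs by more than $x$. The variance is an It\^o semimartingale with bounded characteristics, bounded away from zero and infinity. The noise is conditionally centered and independent, with bounded moments. Leverage and price jumps of activity below $3/2$ are allowed. Volatility jumps leave no trace in the known central limit theorems at rate $n^{-1/8}$. We prove that they determine the minimax deviation probability, whose order is $1\wedge(\sqrt n\,x^4)^{-1}$ for all $x$ below a fixed constant. Total variation denoising of pre-averaged returns attains this order for all $x$ at once. Hence the rate $n^{-1/8}$ is attainable in $L^p$ if and only if $p\le4$. Kernel estimators with deterministic tuning miss it for every $p>2$, and estimators that use only past prices lose at least a logarithm in the deviation probability. For a continuous driftless price with Gaussian noise and exogenous volatility, we also find the exact constant as $x\to0$ and $\sqrt n\,x^4\to\infty$. The results extend to pure-jump volatility.
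\end{abstract}

\section{Introduction}

The log-price of an asset is commonly modeled as an It\^o semimartingale
\[
dX_t=\mu_t\,dt+\sigma_t\,dW_t+dJ_t,
\]
observed at $n$ times with additive microstructure noise. The spot variance $c_t=\sigma_t^2$ is taken to be an It\^o semimartingale too. There is strong evidence that it jumps \cite{TT}, and in some models jumps are its only source of randomness \cite{BNS}. This work is about the effect of these jumps on the estimation of $c_\tau$ at a given time $\tau$.

Kernel estimation of $c_\tau$ goes back to Foster and Nelson \cite{FN}. Figueroa-L\'opez and Li \cite{FL} proved that the two-sided exponential kernel is the best one for Brownian volatility. Figueroa-L\'opez and Wu \cite{FW} combined kernels with the pre-averaging method of \cite{JLMPV}, and allowed for noise, leverage, and jumps in both the price and the volatility. They obtained a central limit theorem (CLT) at rate $n^{-1/8}$, and the exponential kernel again minimizes its variance. Later work has dealt with more active price jumps; see \cite{BFZ} and its references.

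The volatility jumps appear nowhere in the limit of \cite{FW}. A CLT, however, describes only the typical error in one fixed model. It says nothing about moments, such as the mean squared error used to compare estimators, or about the uniform validity of confidence intervals. The known lower bounds under noise concern smoothness classes \cite{MS}, and wavelet estimators attain the rates over Besov classes up to logarithms \cite{HMS}. The literature on volatility jumps has concentrated on detecting, locating and measuring them \cite{BJV,BM,BW}. To our knowledge, the best possible deviation probability in the semimartingale model has not been determined.

Our first objective is to determine it. Over a uniformly bounded version of the model of \cite{FW}, and for $x$ below a fixed constant, we prove that
\begin{equation}\label{intro}
\inf_{\hat c}\ \sup_{\PP}\ \PP(|\hat c-c_\tau|>x)\ \asymp\ 1\wedge\frac1{\sqrt n\,x^4}.
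\end{equation}
The tail is polynomial for a simple reason. A volatility jump of size comparable to $x$ can be located only to within $1/(\sqrt n\,x^2)$, and such jumps may arrive at rate $x^{-2}$. When one falls that close to $\tau$, the data do not tell on which side of $\tau$ it lies. The main work is to show that nothing more is lost, not even a logarithm, and that a single estimator achieves \eqref{intro} for all $x$. This estimator replaces the kernel by total variation denoising.

Our second objective is the constant in \eqref{intro}. Suppose that the price is continuous and driftless, the noise is $N(0,\gamma)$, and the volatility is exogenous. Let $c^*$ bound the spot variance, and let $A$ bound the second moment of its jump envelope. As $x\to0$ and $\sqrt n\,x^4\to\infty$, we show that the left side of \eqref{intro} is asymptotic to
\[
\frac{2\log2\cdot A\,(c^*)^{3/2}\gamma^{1/2}}{\sqrt n\,x^4}.
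\]
So the length of a uniformly valid interval at level $1-\alpha$ must grow like $\alpha^{-1/4}$, where the CLT suggests $\sqrt{\log(1/\alpha)}$.

As an application, we measure how far kernel estimators are from these bounds. Take a fixed Gaussian model in which the volatility has one jump at a random time. A kernel estimator with deterministic tuning and typical error $n^{-1/8}$ makes an error of order one with probability at least of order $n^{-1/4}$. The best possible order is $n^{-1/2}$. No estimator that uses only past prices does better than $n^{-1/2}\log n$. Thus the advantage of two-sided estimation, which is a constant factor in \cite{FW}, becomes a difference in order.

Several of our tools are borrowed. Total variation denoising is due to \cite{ROF}; see also \cite{MvdG}. It was applied to volatility in \cite{ABP}, where consistency is proved for piecewise constant volatility. Our Lemma \ref{tv} is a form of the pointwise formula of Chatterjee \cite{Ch}. The inferiority of linear smoothers for inhomogeneous signals is a classical theme \cite{DJ}, as is the logarithmic cost of filtering a jump process \cite{KZ}. Minimax deviation bounds are studied in general in \cite{MVS}. The exact constant rests on the change-point limit experiment of \cite{IH}, on Dufresne's identity \cite{Du}, and on the efficiency theory under noise of \cite{GJ,Re}.

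Section \ref{setting} gives the setting, the estimator and the main theorems. Section \ref{appl} applies them to moments, confidence intervals and kernel estimators. Section \ref{concl} concludes. The proofs are in three appendices.

\section{The Setting, Estimator, and Main Results}\label{setting}

On a filtered space with filtration $(\mathcal F^{(0)}_t)_{t\in[0,1]}$, consider
\begin{align*}
X_t&=X_0+\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\!\!\int_E\delta(s,z)\,(\mathfrak p-\mathfrak q)(ds,dz),\\
c_t=\sigma_t^2&=c_0+\int_0^t\tilde\mu_s\,ds+\int_0^t\tilde\sigma_s\,dB_s+\int_0^t\!\!\int_E\tilde\delta(s,z)\,(\mathfrak p-\mathfrak q)(ds,dz).
\end{align*}
Here $W$ and $B$ are Brownian motions with arbitrary dependence, $\mathfrak p$ is a Poisson random measure with compensator $\mathfrak q=ds\otimes\lambda(dz)$, and the coefficients are predictable. We observe
\[
Y_i=X_{t_i}+\epsilon_i,\qquad t_i=i/n,\quad 0\le i\le n,
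\]
and estimate $c_\tau$ at a fixed $\tau\in(0,1)$. We fix constants
\[
q\in[1,2],\qquad 1\le r<\frac{2(1+q)}{2+q},\qquad 0<c_*<c^*,\qquad A,D,\gamma>0,
\]
and finite constants $D_m\ge\E|N(0,\gamma)|^m$ for $m\ge1$.

\begin{assumption}\label{A1}
We have $c_*\le c_t\le c^*$ and $|\mu_t|,|\tilde\mu_t|,|\tilde\sigma_t|\le D$, with $\tilde\sigma=0$ if $q<2$. There are deterministic functions $\Gamma$ and $\Lambda$ such that
\[
|\delta(t,z)|\le\Gamma(z)\le D,\quad\int\Gamma^r\,d\lambda\le D,\qquad|\tilde\delta(t,z)|\le\Lambda(z),\quad\int\Lambda^q\,d\lambda\le A.
\]
\end{assumption}

\begin{assumption}\label{A2}
Given $\mathcal F^{(0)}_1$, the $\epsilon_i$ are independent and centered, with $m$th absolute moments at most $D_m$ for all $m$. The conditional law of $\epsilon_i$ is $\mathcal F^{(0)}_{t_i}$-measurable.
\end{assumption}

Let $\mathcal P_q$ be the class of all models that satisfy both assumptions. The probability space, $\lambda$, $\Gamma$ and $\Lambda$ may vary within the class. The case $q=2$ is a uniformly bounded version of the model of \cite{FW}, and $r<3/2$ is then the condition under which the rate $n^{-1/8}$ is obtained there. The case $q<2$ describes pure-jump volatility.

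We call a model \emph{Gaussian} if $X=\int_0^\cdot\sigma\,dW$, the $\epsilon_i$ are i.i.d.\ $N(0,\gamma)$, and $(c,\mathfrak p)$, $W$ and $\epsilon$ are independent. The Gaussian models in $\mathcal P_q$ form the subclass $\mathcal P_q^\circ$. Put
\[
\varepsilon_n=n^{-1/(4+2q)},\qquad\psi_n(x)=\frac1{\sqrt n\,x^{2+q}}=\Big(\frac{\varepsilon_n}x\Big)^{2+q}.
\]
The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They depend only on $\tau$, on the constants above, and on the exponent $\varpi$ introduced below.

\subsection{Lower bounds}

An estimator is a measurable function of $(Y_0,\dots,Y_n)$. It is \emph{real-time} if it uses only the $Y_i$ with $t_i\le\tau$. It is \emph{quadratic} if it is a polynomial of degree at most two in the data. The untruncated estimator of \cite{FW} is quadratic for every deterministic choice of kernel, bandwidth and pre-averaging weights.

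\begin{theorem}\label{lower}
For all large $n$ and all $0<x\le x_0:=(c^*-c_*)/16$, the following hold.
\begin{enumerate}
\item[(a)] Every estimator $\hat c$ satisfies $\sup_{\PP\in\mathcal P_q^\circ}\PP(|\hat c-c_\tau|>x)\ge\kappa\,(1\wedge\psi_n(x))$.
\item[(b)] If $\psi_n(x)\le2^{-8}$, every real-time estimator and every quadratic estimator satisfies
\[
\sup_{\PP\in\mathcal P_q^\circ}\PP(|\hat c-c_\tau|>x)\ge\kappa\,\psi_n(x)\log\frac1{\psi_n(x)}.
\]
\end{enumerate}
The estimators may depend on $x$.
\end{theorem}

\subsection{An estimator that attains the lower bound}

Let $k=\lceil\sqrt n\,\rceil$, $h=2k/n$ and $N=\lfloor1/h\rfloor$. For $1\le j\le N$, let $I_j=((j-1)h,jh]$ and $i_j=2k(j-1)$, and define
\[
\overline Y_j=\frac1k\sum_{l=1}^k(Y_{i_j+k+l}-Y_{i_j+l}),\qquad\widehat Y_j=\frac1{k^2}\sum_{l=1}^k(Y_{i_j+2l}-Y_{i_j+2l-1})^2.
\]
The first is a pre-averaged return with triangular weight, and the second estimates its noise variance. With $\phi=(2k^2+1)/(3nk)$, set
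\begin{equation}\label{xi}
\xi_j=\frac1\phi\Big(\overline Y_j^{\,2}\one_{\{|\overline Y_j|\le h^\varpi\}}-\widehat Y_j\Big),\qquad\text{where}\quad0<1-2\varpi\le\frac1{40}\wedge\Big(1-\frac r2-\frac1{2+q}\Big).
\end{equation}
The condition on $r$ makes this choice of $\varpi$ possible. Let $\hat f\in\mathbb R^N$ minimize
\begin{equation}\label{TV}
\frac12\sum_{j=1}^N(\xi_j-f_j)^2+w\sum_{j=1}^{N-1}|f_{j+1}-f_j|,\qquad w=1/\varepsilon_n.
\end{equation}
If $\tau\in I_{j_0}$, our estimator $\hat c^{\rm TV}$ is the point of $[c_*,c^*]$ nearest to $\hat f_{j_0}$.

\begin{theorem}\label{upper}
For all large $n$, all $\PP\in\mathcal P_q$ and all $x>0$,
\begin{equation}\label{upperbound}
\PP(|\hat c^{\rm TV}-c_\tau|>x)\le C\left\{\frac{\lambda(\Lambda>x/C)}{\sqrt n\,x^2}+\Big(\frac{\varepsilon_n}x\Big)^{3+q}\right\}.
\end{equation}
In particular, this probability is at most $C(1\wedge\psi_n(x))$.
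\end{theorem}

\begin{remark}
Smoothing a signal $\xi$ on the line with the exponential kernel of bandwidth $b$ amounts to minimizing $\int(\xi-f)^2+b^2\int(f')^2$. So \eqref{TV} differs from the proposal of \cite{FW} essentially in the exponent of the penalty. It keeps the computational advantage of that proposal, since the whole path $\hat f$ can be found in linear time \cite{Jo}.
\end{remark}

\subsection{The exact constant}

Let
\[
\mathcal I_n=\frac{\sqrt n}{8\,(c^*)^{3/2}\gamma^{1/2}}.
\]
This is, asymptotically, the Fisher information per unit time for a constant variance $c^*$ \cite{GJ,Re}.

\begin{theorem}\label{exact}
If $x_n\to0$ and $\psi_n(x_n)\to0$, then
\[
\inf_{\hat c}\sup_{\PP\in\mathcal P_q^\circ}\PP(|\hat c-c_\tau|>x_n)\ \sim\ \frac{4\log2\cdot A}{\mathcal I_n\,(2x_n)^{2+q}}.
\]
\end{theorem}

The formula is a product of three factors. Jumps of size $2x_n$ can arrive at rate $A(2x_n)^{-q}$. They can be located on the time scale $1/(4x_n^2\mathcal I_n)$. On that scale, the mean absolute error of the posterior median of the location is $4\log2$. Smaller jumps do no harm, because one can report the midpoint of the two levels. Appendix \ref{appC} constructs an estimator that attains the constant.

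\section{An Application: Moments, Intervals, and Kernel Estimators}\label{appl}

\subsection{Moments}

\begin{corollary}\label{moments}
For every $p>0$,
\[
\inf_{\hat c}\sup_{\PP\in\mathcal P_q}\E|\hat c-c_\tau|^p\ \asymp\ \begin{cases}n^{-p/(4+2q)},&p\le2+q,\\ n^{-1/2},&p\ge2+q,\end{cases}
\]
and $\hat c^{\rm TV}$ attains these orders. In particular, the rate $n^{-1/8}$ is attainable in $L^p$ over $\mathcal P_2$ if and only if $p\le4$.
\end{corollary}

\begin{proof}
For the lower bounds, take $x=\varepsilon_n$ and $x=x_0$ in Theorem \ref{lower}(a). Next, integrate \eqref{upperbound} against $x^{1+q}\,dx$ over $[\varepsilon_n,\infty)$. Since $\int_0^\infty x^{q-1}\lambda(\Lambda>x)\,dx\le A$, we get $\E|\hat c^{\rm TV}-c_\tau|^{2+q}\le Cn^{-1/2}$. Jensen's inequality covers smaller $p$, and the boundedness of the error covers larger $p$.
\end{proof}

\subsection{Confidence intervals}

Let $x_n(\alpha)$ be the infimum of those $x$ for which some interval $[\hat c-x,\hat c+x]$ covers $c_\tau$ with probability at least $1-\alpha$ under every model in $\mathcal P_q^\circ$.

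\begin{corollary}
If $\alpha_n\to0$ and $\sqrt n\,\alpha_n\to\infty$, then
\[
x_n(\alpha_n)\sim\frac12\Big(\frac{4\log2\cdot A}{\mathcal I_n\,\alpha_n}\Big)^{1/(2+q)}.
\]
For $q=2$, this equals $\big(2\log2\cdot A(c^*)^{3/2}\gamma^{1/2}/\alpha_n\big)^{1/4}\,n^{-1/8}$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{exact} at $1\pm\eta$ times the right side, and let $\eta\downarrow0$.
\end{proof}

This does not contradict the CLT, in which the model and the level stay fixed as $n$ grows.

\subsection{Kernel estimators in a fixed model}

The models behind Theorem \ref{lower} change with $n$ and $x$. The next result concerns one fixed model, which the statistician may know.

\begin{theorem}\label{fixed}
Consider a Gaussian model with $c_t=c'_t+J\one_{\{t\ge S\}}$. Here $J>0$ is a constant, $c'$ is any c\`adl\`ag process with values in $[c_*,c^*-J]$, and $S$ is independent of $c'$, with a density bounded away from zero near $\tau$. There is $\kappa>0$, depending on the model, such that the following hold for all large $n$.
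\begin{enumerate}
\item[(a)] Every estimator satisfies $\PP(|\hat c-c_\tau|>J/8)\ge\kappa n^{-1/2}$.
\item[(b)] Every real-time estimator satisfies $\PP(|\hat c-c_\tau|>J/8)\ge\kappa n^{-1/2}\log n$.
\item[(c)] For every quadratic estimator and every $z\in[n^{-1/4},1]$,
\[
\PP(|\hat c-c_\tau|>z)\ge\kappa\qquad\text{or}\qquad\PP(|\hat c-c_\tau|>J/8)\ge\frac\kappa{\sqrt n\,z^2}.
\]
Hence $\E|\hat c-c_\tau|^p\ge\kappa_p\,n^{-p/(2p+4)}$ for every $p>0$.
\end{enumerate}
\end{theorem}

Such models exist in every class $\mathcal P_q$: take $c'$ constant and $S$ exponential with a small rate. Whenever the model lies in $\mathcal P_q$, $\hat c^{\rm TV}$ attains the order in (a). By (c), a quadratic estimator with error $O_{\PP}(n^{-1/8})$ errs by more than $J/8$ with probability at least of order $n^{-1/4}$. Also by (c), quadratic estimators miss the order in Corollary \ref{moments} for every $p>2$. If $q<2$, they already miss it in mean square, where they cannot improve on $n^{-1/4}$ while $\hat c^{\rm TV}$ achieves $n^{-1/(2+q)}$.

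\begin{remark}
These conclusions and Theorem \ref{lower}(b) also apply to the two truncated estimators of \cite{FW}. In a Gaussian model, the pre-averaged returns used there are conditionally normal with variance $O(n^{-1/2})$, and the threshold has order $n^{-\varpi/2}$ with $\varpi<1/2$. So truncation changes the estimator with probability $O(n^{-m})$ for every $m$, whereas all our lower bounds on probabilities are at least $\kappa n^{-1/2}$. Data-driven bandwidths are not covered by the bounds for quadratic estimators.
\end{remark}

\section{Conclusions}\label{concl}

Volatility jumps are absent from the limit law of pre-averaging kernel estimators, but they set the limits of accuracy beyond the typical error. Over $\mathcal P_q$, the minimax deviation probability has order $1\wedge\psi_n(x)$ for $x\le x_0$. Reaching this order requires an estimator that is neither quadratic nor real-time, and total variation denoising reaches it.

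Three limitations should be noted. The exact constant is proved only for Gaussian models, although the order holds with leverage and price jumps. The tuning of $\hat c^{\rm TV}$ uses $q$ and $r$. The bounds for real-time and quadratic estimators are lower bounds, and we do not claim that they are attained.

\appendix

\section{Proof of Theorems \ref{lower} and \ref{fixed}}\label{appA}

\subsection{Gaussian estimates}

In a Gaussian model, $Y_0=\epsilon_0$ is independent of everything else, so we may condition on it. Given a path $c=f$, the vector $\mathbf y=(Y_1,Y_2-Y_1,\dots,Y_n-Y_{n-1})$ is centered normal with covariance
\[
\Sigma_f=\operatorname{diag}\Big(\int_{t_{i-1}}^{t_i}f\Big)+\gamma\mathsf T.
\]
The matrix $\mathsf T$ is tridiagonal, with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$. All paths below take values in $[c_*,c^*]$.

We use two standard facts. First, for symmetric $\mathsf H$ and $0\preceq\mathsf P\preceq\mathsf P'$,
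\begin{equation}\label{mono}
\tr(\mathsf{PHPH})\le\tr(\mathsf P'\mathsf H\mathsf P'\mathsf H).
\end{equation}
Second, a polynomial $F$ of degree at most two in Gaussian variables satisfies $\|F\|_m\le(m-1)\|F\|_2$ for $m\ge2$ \cite[Theorem 5.10]{Ja}. If $F\neq0$, the Paley--Zygmund inequality then gives
\begin{equation}\label{PZ}
\PP(|F|>\tfrac12\|F\|_2)\ge1/144.
\end{equation}

\begin{lemma}\label{KL}
Let $\mathsf R=\Sigma_{f_0}^{-1/2}(\Sigma_f-\Sigma_{f'})\Sigma_{f_0}^{-1/2}$, and let $\|\cdot\|_F$ be the Frobenius norm.
\begin{enumerate}
\item[(i)] Both $\|\mathsf R\|_F^2$ and the Kullback--Leibler divergence of $N(0,\Sigma_f)$ from $N(0,\Sigma_{f'})$ are at most $C\sqrt n\int(f-f')^2$.
\item[(ii)] Suppose that $f_0\to c^*$ uniformly and $f-f'=J\one_H$, where $H$ is an interval shrinking to $\tau$ with $\sqrt n|H|\to\infty$. Then $\|\mathsf R\|_F^2\sim2\mathcal I_nJ^2|H|$.
\end{enumerate}
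\end{lemma}

\begin{proof}
For $a\in[c_*/n,c^*/n]$, let $\mathsf G=(a\,\mathrm{Id}+\gamma\mathsf T)^{-1}$. Define $\varrho\in(0,1)$ by $\varrho+1/\varrho=2+a/\gamma$, and put $g(l)=\varrho^{|l|}/\sqrt{a^2+4a\gamma}$. Then $g$ is the Green function of the corresponding difference operator on $\mathbb Z$. Even reflection at $1/2$ and odd reflection at $n+1$ give
\[
\mathsf G_{ij}=\sum_{m\in\mathbb Z}(-1)^m\big\{g(i-j+m(2n+1))+g(i+j-1+m(2n+1))\big\}.
\]
Since $1-\varrho\sim\sqrt{a/\gamma}$, we have $|\mathsf G_{ij}|\le Cg(i-j)$ for all $i,j$. We also have $\mathsf G_{ij}=g(i-j)+O(e^{-\kappa\sqrt n})$ when $i/n$ and $j/n$ are near $\tau$, and
\begin{equation}\label{gsum}
\sum_lg(l)^2\sim\tfrac14\gamma^{-1/2}a^{-3/2}.
\end{equation}

Let $e_i=\int_{t_{i-1}}^{t_i}(f-f')$. By \eqref{mono} with $a=c_*/n$,
\[
\|\mathsf R\|_F^2\le\sum_{i,j}e_ie_j\mathsf G_{ij}^2\le Cn^{3/2}\sum_ie_i^2\le C\sqrt n\int(f-f')^2.
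\]
For $f_0=f'$, the divergence is $\frac12\sum_i\{r_i-\log(1+r_i)\}$, where the $r_i$ are the eigenvalues of $\mathsf R$. Since $1+r_i\ge c_*/c^*$, it is at most $C\|\mathsf R\|_F^2$. This proves (i).

In (ii), \eqref{mono} gives $\|\mathsf R\|_F^2\sim\sum e_ie_j\mathsf G_{ij}^2$ with $a=c^*/n$. Apart from the two ends, $e_i=J/n$ on about $n|H|$ consecutive indices and $e_i=0$ elsewhere. This number is much larger than the range $\sqrt n$ of $g$. So the sum is asymptotic to $(J/n)^2\,n|H|\sum g(l)^2$, and \eqref{gsum} finishes the proof.
\end{proof}

\subsection{Paths with one jump}

Fix a path $f$ and $J\ne0$. Let $f^s=f+J\one_{[s,1]}$, with $f^s=f$ for $s>1$. Write $P_s$ for the law of the data given $c=f^s$, and
\[
p(s)=P_s\big(|\hat c-f^s(\tau)|>|J|/8\big).
\]
For a quadratic estimator, let $\mathsf Q$ be the symmetric matrix of its part of degree two in $\mathbf y$. Put $v=2\tr((\mathsf Q\Sigma_{c_*})^2)$, which does not depend on $f$ or $J$.

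\begin{lemma}\label{onejump}
Let $\kappa_1>0$ be a small enough constant and $b=\kappa_1/(\sqrt nJ^2)$. The following hold for $0<u\le\tau\wedge(1-\tau)$.
\begin{enumerate}
\item[(i)] For every estimator, $p(\tau-u)+p(\tau+u)\ge1/2$ if $u\le b$.
\item[(ii)] Let $\hat c$ be real-time and $0<\alpha\le2^{-8}$. Either $p(s)\ge\sqrt\alpha$ for all $s>\tau$, or $p(\tau-u)\ge1/2$ for all $u\le b\log(1/\alpha)$.
\item[(iii)] Let $\hat c$ be quadratic. Then $P_s(|\hat c-f^s(\tau)|>z)\ge\kappa e^{-4z^2/v}$ for all $s$ and all $z>0$. Moreover, $p(\tau-u)+p(\tau+u)\ge1/144$ if $u\le\kappa_1/(\sqrt n\,v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma \ref{KL} and Pinsker's inequality, $P_{\tau-u}$ and $P_{\tau+u}$ are within $1/2$ in total variation. The two targets differ by $|J|$.

(ii) Let $\Omega=\{|\hat c-f(\tau)|>|J|/8\}$. For $s>\tau$ we have $p(s)=P_\infty(\Omega)$. Suppose that this is less than $\sqrt\alpha$. For the data up to time $\tau$, Lemma \ref{KL} bounds the divergence of $P_{\tau-u}$ from $P_\infty$ by $C\kappa_1\log(1/\alpha)$. The inequality $P(\Omega)\log(1/Q(\Omega))\le{\rm KL}(P\|Q)+\log2$ gives
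\[
P_{\tau-u}(\Omega)\le\frac{C\kappa_1\log(1/\alpha)+\log2}{\frac12\log(1/\alpha)}\le\frac12.
\]
Outside $\Omega$, the error under $P_{\tau-u}$ is at least $7|J|/8$.

(iii) By \eqref{mono}, the variance of $\hat c$ under $P_s$ is at least $v$. Write $\hat c=a+\sum(a_ig_i^2+l_ig_i)$ with independent standard normal $g_i$, and let $\hat c'$ be an independent copy. After a rotation,
\[
\hat c-\hat c'=\sum(2a_iu_i+\sqrt2\,l_i)\,u_i'
\]
with independent standard normal $u_i,u_i'$. Given $(u_i)$, this is centered normal. Its conditional variance is a quadratic polynomial with mean at least $2v$, so by \eqref{PZ} it exceeds $v$ with probability at least $1/144$. Hence $|\hat c-\hat c'|>2z$ with probability at least $\kappa e^{-4z^2/v}$, which gives the first claim.

By the Cauchy--Schwarz inequality and Lemma \ref{KL} with $f_0=c_*$, the means of $\hat c$ under $P_{\tau-u}$ and $P_{\tau+u}$ differ by
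\[
|\tr(\mathsf Q(\Sigma_{f^{\tau-u}}-\Sigma_{f^{\tau+u}}))|\le C(v\sqrt nJ^2u)^{1/2}\le|J|/2.
\]
So the bias is at least $|J|/4$ under one of the two laws, and \eqref{PZ} gives the second claim.
\end{proof}

\subsection{Proofs of the theorems}

For $0<J\le(c^*-c_*)/2$ and an interval $H\subset[0,1]$, we define a model $\mathbb M(J,H)\in\mathcal P_q^\circ$. Let $\lambda$ be Lebesgue measure on $\mathbb R$ and $\rho=AJ^{-q}$. Let $S$ be the time of the first atom of $\mathfrak p$ in $H\times[-\rho/2,\rho/2]$, with $S=\infty$ if there is none. Take $c_0=c^*-J$, $\tilde\mu=\tilde\sigma=0$, and
\[
\tilde\delta(t,z)=J\operatorname{sgn}(z)\one_{\{|z|\le\rho/2\}}\one_{\{t\in H,\ t\le S\}}.
\]
The compensator vanishes by symmetry. So $c_t=c_0\pm J\one_{\{t\ge S\}}$, with a sign that may be taken independent of $S$. The density of $S$ on $H$ lies between $\rho e^{-\rho|H|}$ and $\rho$. We always argue conditionally on the sign.

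\begin{proof}[Proof of Theorem \ref{lower}]
By monotonicity in $x$, we may assume that $\psi:=\psi_n(x)\le1$. Let $J=8x$, so that $\rho b\asymp\psi$. Use the model $\mathbb M(J,[\tau-b',\tau+b'])$, with $b'=b$ in (a) and $b'=b\log(1/\psi)$ in (b). In both cases $b'\le C\kappa_1$ and $\rho b'\le C$. So the interval lies in $[0,1]$, the density of $S$ on it is at least $\kappa\rho$, and $\PP(S>\tau)\ge\kappa$.

Integrating Lemma \ref{onejump}(i) over $u$ gives an error probability of at least $\kappa\rho b$, which proves (a). For a real-time estimator, Lemma \ref{onejump}(ii) with $\alpha=\psi$ gives at least $\kappa(\sqrt\psi\wedge\rho b')$. For a quadratic estimator, use Lemma \ref{onejump}(iii). If $v\ge8x^2/\log(1/\psi)$, its first claim gives $\kappa\sqrt\psi$. Otherwise its second claim applies to all $u\le b'$ and gives $\kappa\rho b'$. Since $\sqrt\psi\ge\psi\log(1/\psi)$, part (b) follows.
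\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
Condition on $c'=f$, and integrate Lemma \ref{onejump} against the law of $S$. Part (i) gives (a), and part (ii) with $\alpha=n^{-1/2}$ gives (b). The two claims of part (iii) give the two alternatives in (c), according as $v\ge z^2$ or $v<z^2$. For the moment bound, take $z=n^{-1/(2p+4)}$.
\end{proof}

\section{Proof of Theorem \ref{upper}}\label{appB}

\subsection{Elimination of the noise and the price jumps}

Let $\mathcal G_j=\mathcal F^{(0)}_{jh}\vee\sigma(\epsilon_i:i\le2kj)$, and write $\E_j$ for expectation given $\mathcal G_{j-1}$. By Assumption \ref{A2}, $\E_j$ acts on $\mathcal F_1^{(0)}$-measurable variables as expectation given $\mathcal F^{(0)}_{(j-1)h}$. We have $\overline Y_j=\int_{I_j}g_j\,dX+\overline\epsilon_j$, where $\overline\epsilon_j$ is defined like $\overline Y_j$. The function $g_j$ is deterministic, with $0\le g_j\le1$ and $\int g_j^2=\phi\asymp h$. Put $\bar c_j=\phi^{-1}\int g_j^2c$, a weighted average of $c$ over $I_j$.

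\begin{lemma}\label{block}
We have $\xi_j=\bar c_j+\zeta_j+\beta_j$, where $\zeta_j$ is $\mathcal G_j$-measurable and
\[
\E_j\zeta_j=0,\qquad\E_j\zeta_j^{10}\le C,\qquad|\beta_j|\le C\varepsilon_n.
\]
\end{lemma}

\begin{proof}
Let $\theta=h^{1-r/2}$. Let $\Omega_j$ be the event that $\mathfrak p$ has an atom in $I_j\times\{\Gamma>\sqrt h\}$, so that $\E_j\one_{\Omega_j}\le C\theta$. Outside $\Omega_j$, $\overline Y_j$ equals $Y^*=U+d+\overline\epsilon_j$, where
\begin{align*}
U&=\int_{I_j}g_j\sigma\,dW+\int_{I_j}\int_{\{\Gamma\le\sqrt h\}}g_j\delta\,d(\mathfrak p-\mathfrak q),\\
d&=\int_{I_j}g_j\Big(\mu-\int_{\{\Gamma>\sqrt h\}}\delta\,d\lambda\Big)ds.
\end{align*}
Here $|d|\le C\theta\sqrt h$, and $h\int_{\{\Gamma\le\sqrt h\}}\Gamma^md\lambda\le C\theta h^{m/2}$ for $m\ge2$. The Burkholder and Rosenthal inequalities give $\E_j|Y^*|^m\le C_mh^{m/2}$ for all $m$. The two martingales in $U$ are orthogonal, and the noise is conditionally centered. Hence
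\[
\E_jY^{*2}=\phi\,\E_j\bar c_j+k^{-2}\sum_{l=1}^{2k}\E_j\epsilon_{i_j+l}^2+O(h\theta).
\]
Likewise $\E_j\widehat Y_j=k^{-2}\sum_{l=1}^{2k}\E_j\epsilon_{i_j+l}^2+O(1/(kn))$, and $\E_j\widehat Y_j^{10}\le Ch^{10}$. Finally,
\[
\big|\overline Y_j^{\,2}\one_{\{|\overline Y_j|\le h^\varpi\}}-Y^{*2}\big|\le Y^{*2}\one_{\{|Y^*|>h^\varpi\}}+h^{2\varpi}\one_{\Omega_j}.
\]
As $\varpi<1/2$, the moments of the first term on the right are smaller than any power of $h$. So the $m$th conditional moment of the right side is at most $C_mh^m\,\theta h^{-m(1-2\varpi)}$. By \eqref{xi}, the factor $\theta h^{-m(1-2\varpi)}$ is at most $C\varepsilon_n$ for $m=1$, and is bounded for $m=10$. It remains to set $\beta_j=\E_j(\xi_j-\bar c_j)$.
\end{proof}

\subsection{Two further lemmas}

For $y>0$, call an atom of $\mathfrak p$ with $\Lambda(z)>y$ a \emph{$y$-arrival}. The $y$-arrivals form a Poisson process of rate $\lambda(\Lambda>y)\le Ay^{-q}$. Let $c^y$ be the process obtained from $c$ by removing its jumps at the $y$-arrivals.

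\begin{lemma}\label{osc}
There is a constant $C_0\ge1$ with the following property. Let $0<y\le c^*$ and let $I\subset[0,1]$ be an interval. Except on an event of probability at most $C(|I|y^{-q})^2$, the interval $I$ contains at most one $y$-arrival, and the oscillation of $c^y$ on $I$ is at most $C_0y$.
\end{lemma}

\begin{proof}
We may assume that $|I|y^{-q}\le1$. Two arrivals have probability at most $(A|I|y^{-q})^2$. The drift of $c^y$ is bounded by $D+Ay^{1-q}\le Cy^{1-q}$, so it contributes at most $Cy$ to the oscillation.

The martingale part has jumps bounded by $y$, and its predictable quadratic variation grows at rate at most $Cy^{2-q}$. Start it at any stopping time in $I$. By Doob's inequality, it moves by more than $y$ before the end of $I$ with conditional probability at most $C|I|y^{-q}$. At the first such passage it has moved by at most $2y$. So a displacement of more than $3y$ from the start of $I$ requires two successive passages, which have probability at most $C(|I|y^{-q})^2$.
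\end{proof}

\begin{lemma}\label{tv}
Let $1<a\le j_0\le b<N$. If $\hat f_{j_0}>\vartheta$, there are integers $a\le s\le j_0\le t\le b$ such that
\[
\sum_{j=s}^t(\xi_j-\vartheta)>2w\,\big(1-\one_{\{s=a\}}-\one_{\{t=b\}}\big).
\]
\end{lemma}

\begin{proof}
The optimality conditions for \eqref{TV} read $\xi_j-\hat f_j=z_j-z_{j-1}$. Here $|z_j|\le w$, and $z_j=w\operatorname{sgn}(\hat f_j-\hat f_{j+1})$ when $\hat f_j\ne\hat f_{j+1}$. Let $[s,t]$ be the largest subinterval of $[a,b]$ that contains $j_0$ and on which $\hat f>\vartheta$. The sum exceeds $z_t-z_{s-1}$. Moreover, $z_t=w$ if $t<b$, and $z_{s-1}=-w$ if $s>a$.
\end{proof}

\subsection{Proof of the deviation bound}

We may assume that $C_1\varepsilon_n\le x\le c^*$, where $C_1\ge1$ is so large that $|\beta_j|\le x/4$. Outside this range, \eqref{upperbound} is trivial. We bound the probability that $\hat f_{j_0}>c_\tau+x$; the lower deviation is treated in the same way. Put
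\[
y=\frac x{4C_0},\qquad\rho=\lambda(\Lambda>y),\qquad M=\lceil8w/x\rceil.
\]

\subsubsection*{Step 1: localization}
Consider the window formed by the blocks with $|j-j_0|\le M$. Its length is at most $C\varepsilon_n^{1+q}/x$, which tends to zero. We discard the exceptional event of Lemma \ref{osc} for this window, whose probability is at most $C(\varepsilon_n/x)^{2+2q}$. We also discard the event that $I_{j_0}$ contains an arrival, whose probability is at most $h\rho$.

Let $[a,b]$ be the longest run of blocks in the window that contains $j_0$ and has no arrival. For $j\in[a,b]$, we have $|\bar c_j-c_\tau|\le x/4$, and hence $\xi_j-c_\tau-x\le\zeta_j-x/2$. If $\hat f_{j_0}>c_\tau+x$, Lemma \ref{tv} provides $[s,t]\ni j_0$, of length $L=t-s+1$, with
\[
\sum_{j=s}^t\zeta_j>Lx/2+2w\,\big(1-\one_{\{s=a\}}-\one_{\{t=b\}}\big).
\]
If $s>a$ and $t<b$, the right side is at least $w+Lx/8$. The same holds if $L>M$, because then $Lx/8>w$. In the remaining case, $[s,t]$ reaches neither edge of the window. Since there is at most one arrival, exactly one of $s=a$ and $t=b$ holds. So one of the following events occurs, for some $[s,t]\ni j_0$:
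\begin{itemize}
\item[$(E_1)$] $\sum_s^t\zeta_j>w+Lx/8$;
\item[$(E_2)$] $\sum_s^t\zeta_j>Lx/2$, and $I_{s-1}$ contains an arrival;
\item[$(E_3)$] $\sum_s^t\zeta_j>Lx/2$, and $I_{t+1}$ contains an arrival.
\end{itemize}

\subsubsection*{Step 2: the three events}
By Lemma \ref{block} and the Burkholder and Doob inequalities,
\begin{equation}\label{max}
\E_i\max_{i\le s\le t<i+m}\Big|\sum_{j=s}^t\zeta_j\Big|^{10}\le Cm^5.
\end{equation}
We split the values of $L$ into dyadic ranges and apply Markov's inequality. This gives
\[
\PP(E_1)\le C\sum_{l\ge0}\frac{2^{5l}}{(w+2^lx)^{10}}\le C(wx)^{-5}=C(\varepsilon_n/x)^5.
\]

For $E_2$, fix $s$ and put $d=j_0-s+1$, so that $L\ge d$. An arrival in $I_{s-1}$ is a $\mathcal G_{s-1}$-measurable event of probability at most $h\rho$. Given $\mathcal G_{s-1}$, the same dyadic argument shows that $\sum_s^t\zeta_j>Lx/2$ for some $t\ge j_0$ with probability at most $C(dx^2)^{-5}$.

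For $E_3$, fix $t$ and put $d=t-j_0+1$. The event that $\sum_s^t\zeta_j>Lx/2$ for some $s\le j_0$ is $\mathcal G_t$-measurable. By \eqref{max}, it has probability at most $C(dx^2)^{-5}$. An arrival in $I_{t+1}$ is independent of $\mathcal G_t$.

Neither argument needs the volatility to be independent of the price. Summing over $d$,
\[
\PP(E_2)+\PP(E_3)\le Ch\rho\sum_{d\ge1}1\wedge(dx^2)^{-5}\le Ch\rho/x^2.
\]
Since $h\le Cn^{-1/2}$ and $3+q\le5\wedge(2+2q)$, adding all the bounds proves \eqref{upperbound}. The last claim of the theorem follows from $\lambda(\Lambda>y)\le Ay^{-q}$. \qed

\section{Proof of Theorem \ref{exact}}\label{appC}

We write $x=x_n$ and $\psi=\psi_n(x_n)$.

\subsection{The limit problem}

Let $\mathcal W$ be a two-sided Brownian motion and $Z(t)=\exp(\mathcal W_t-|t|/2)$. Put $Z_-=\int_{-\infty}^0Z$ and $Z_+=\int_0^\infty Z$. Let $\mathcal U$ be the median of the density proportional to $Z$. For $s\ge0$, define the nonincreasing function $e(s)=\PP(\mathcal U\ge s)=\PP(\mathcal U\le-s)$. The following computation belongs to the classical change-point problem, and we include it for completeness.

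\begin{lemma}\label{limit}
We have $2\int_0^\infty e(s)\,ds=\E(Z_-\wedge Z_+)=4\log2$.
\end{lemma}

\begin{proof}
By Girsanov's theorem, under the measure with density $Z(s)$, the process $Z(s+\cdot)/Z(s)$ has the original law of $Z$. Therefore $e(s)=\E[Z(s)\one_{\{Z_+\le Z_-\}}]$. Integration over $s>0$ and symmetry give the first equality.

Dufresne's identity \cite{Du} states that $\int_0^\infty e^{2(\mathcal W_t-t)}dt$ has the law of $1/(2\mathcal E)$, where $\mathcal E$ is standard exponential. By scaling, $Z_-$ and $Z_+$ are independent copies of $2/\mathcal E$. Hence
\[
\E(Z_-\wedge Z_+)=2\int_0^\infty\frac{2e^{-u}(1-e^{-u})}u\,du=4\log2.\qedhere
\]
\end{proof}

\subsection{The lower bound}

Fix $\eta,K>0$. Put $J=2(1+\eta)x$ and $b=1/(\mathcal I_nJ^2)$. Then $b\to0$, $\sqrt n\,b\to\infty$, and $\rho b\to0$, where $\rho=AJ^{-q}$. Use the model $\mathbb M(J,[\tau-Kb,\tau+Kb])$ and condition on the sign. Let $\Sigma_s$ be the covariance of $\mathbf y$ when $S=\tau+sb$. Let $Z_n(s)$ be the likelihood ratio of $N(0,\Sigma_s)$ with respect to $N(0,\Sigma_0)$, and let $\E_0$ denote expectation under the latter law.

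The values of $c_\tau$ for $s\le0$ and for $s>0$ differ by more than $2x$. So every estimator satisfies
\begin{equation}\label{bayes}
\PP(|\hat c-c_\tau|>x)\ge\rho b\,e^{-2K\rho b}\ \E_0\Big[\int_{-K}^0Z_n\wedge\int_0^KZ_n\Big].
\end{equation}

Let $\mathsf R_s=\Sigma_0^{-1/2}(\Sigma_s-\Sigma_0)\Sigma_0^{-1/2}$. Its operator norm is at most $J/c_*$, which tends to zero. Lemma \ref{KL}(ii) gives $\frac12\|\mathsf R_s-\mathsf R_{s'}\|_F^2\to|s-s'|$. With the standard normal vector $\mathbf g=\Sigma_0^{-1/2}\mathbf y$, a Taylor expansion in the eigenvalues of $\mathsf R_s$ yields
\[
\log Z_n(s)=\tfrac12(\mathbf g^\top\mathsf R_s\mathbf g-\tr\mathsf R_s)-\tfrac14\|\mathsf R_s\|_F^2+o_P(1).
\]
Any fixed linear combination of the leading terms is a weighted sum of independent centered $\chi^2_1$ variables, whose largest weight tends to zero. By polarization, their covariances converge to those of $\mathcal W$. So the finite-dimensional laws of $Z_n$ converge to those of $Z$.

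Lemma \ref{KL}(i) and Pinsker's inequality give $\E_0|Z_n(s)-Z_n(s')|\le C|s-s'|^{1/2}$. Approximating by Riemann sums, we see that the two integrals in \eqref{bayes} converge jointly in law. By Fatou's lemma, the lower limit of the expectation is at least $\E[\int_{-K}^0Z\wedge\int_0^KZ]$. Now let $K\to\infty$ and $\eta\to0$, and use Lemma \ref{limit} together with $\rho b=A/(\mathcal I_nJ^{2+q})$.

\subsection{The upper bound}

\subsubsection*{Step 1: efficient block statistics}
We use a version of the spectral statistics of \cite{Re}, and redefine the block notation for this purpose. Let $k=\lceil\sqrt n/x\rceil$ and $h=(k+1)/n$. Cut time into blocks $I_j$ of $k+1$ increments, indexed so that $\tau\in I_0$. Let $\mathbf y_j$ collect the last $k$ increments of $Y$ in $I_j$. Given $(c,\mathfrak p)$, the $\mathbf y_j$ are independent and centered normal. Their covariances are $\mathsf D_j+\gamma\mathsf T_k$, where $\mathsf D_j$ is the diagonal matrix of the integrals of $c$ over the increments, and $\mathsf T_k$ is the tridiagonal Toeplitz matrix with entries $-1,2,-1$. Put
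\[
\mathsf G=\Big(\frac{c^*}n\mathrm{Id}+\gamma\mathsf T_k\Big)^{-1},\qquad\xi_j=\frac{n\,\{\mathbf y_j^\top\mathsf G^2\mathbf y_j-\gamma\tr(\mathsf G^2\mathsf T_k)\}}{\tr\mathsf G^2}.
\]
The conditional mean $\bar c_j$ of $\xi_j$ is a weighted average of $c$ over $I_j$. Let $\zeta_j=\xi_j-\bar c_j$.

Let $V(a)$ be the variance of $\xi_j$ when $c\equiv a$. By \eqref{mono}, the conditional variance of $\zeta_j$ lies between $V(\inf_{I_j}c)$ and $V(\sup_{I_j}c)$. Also by \eqref{mono},
\begin{equation}\label{V}
1\le V(a')/V(a)\le(a'/a)^2\qquad\text{for }a\le a'.
\end{equation}
The eigenvalues of $\mathsf T_k$ are $4\sin^2(\pi l/(2k+2))$, $1\le l\le k$. Since $k/\sqrt n\to\infty$, comparison with an integral gives $\tr\mathsf G^2\sim\frac k4\gamma^{-1/2}(c^*/n)^{-3/2}$. Therefore
\[
V:=V(c^*)=\frac{2n^2}{\tr\mathsf G^2}\sim\frac1{\mathcal I_nh}.
\]
The conditional $L^p$ norms of the $\zeta_j$ are at most $C_p\sqrt V$. Put $m=V/x^2$, so that $m\asymp1/x\to\infty$ and $mh\sim1/(\mathcal I_nx^2)$.

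\subsubsection*{Step 2: the estimator}
Let $M=\lceil m\psi^{-1/4}\rceil$ and $\eta=\psi^{1/20}$. Let $\hat c_-$ be the average of the $\xi_j$ over $-2M\le j<-M$, and $\hat c_+$ their average over $M<j\le2M$. Put
\[
\hat J=\hat c_+-\hat c_-,\qquad\hat a=(\hat c_-+\hat c_+)/2,
\]
and let $\hat V$ be the value of $V(\cdot)$ at the point of $[c_*,c^*]$ nearest to $\hat a$.

If $|\hat J|\le2(1-\sqrt\eta)x$, report $\hat a$. Otherwise put $L_0=0$ and, for $1\le t\le M$,
\[
L_t=-\frac{\hat J}{\hat V}\sum_{j=1}^t(\xi_j-\hat a),\qquad L_{-t}=\frac{\hat J}{\hat V}\sum_{j=-t}^{-1}(\xi_j-\hat a).
\]
Report $\hat c_-$ if $\sum_{t>0}e^{L_t}>\sum_{t<0}e^{L_t}$, and report $\hat c_+$ if not. All estimates below are uniform over $\mathcal P_q^\circ$.

\subsubsection*{Step 3: reduction to one jump}
The window formed by the blocks with $|j|\le2M$ has length at most $C\psi^{3/4}x^q$, which tends to zero. Apply Lemma \ref{osc} to it with $y=\eta x$. The exceptional event has probability at most $C(\psi^{3/4}\eta^{-2})^2=o(\psi)$.

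The averages of the $\zeta_j$ in $\hat c_\pm$ have $L^{20}$ norm at most $Cx\psi^{1/8}$. So they exceed $\eta x$ in absolute value with probability $o(\psi)$. We discard both events.

Now one side of $\tau$ has no arrival in the window. Hence one of $\hat c_\pm$ is within $C\eta x$ of $c_\tau$. If $\hat a$ is reported, the error is therefore at most $(1-\sqrt\eta+C\eta)x\le x$.

Otherwise, the window contains exactly one arrival, and its jump has size at least $|\hat J|-C\eta x\ge2(1-2\sqrt\eta)x$. An arrival with $\Lambda$ this large falls in a given block $I_d$ with probability at most $(1+o(1))hA(2x)^{-q}$.

We condition on $(c,\mathfrak p,\hat c_-,\hat c_+)$. This leaves the $\zeta_j$ with $|j|\le M$ independent and centered. Let $p_n(d)$ be the supremum of the conditional error probability over all remaining configurations with the arrival in $I_d$. Then
\begin{equation}\label{total}
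\PP(|\hat c-c_\tau|>x)\le o(\psi)+(1+o(1))\,hA(2x)^{-q}\sum_{|d|\le2M}p_n(d).
\end{equation}

\subsubsection*{Step 4: the side of the jump}
By symmetry, take $d>0$. Then $\hat c_-$ is within $C\eta x$ of $c_\tau$, so an error requires
\begin{equation}\label{err}
\sum_{t<0}e^{L_t}\ge\sum_{t>0}e^{L_t}.
\end{equation}
Put $\omega=\hat J^2/\hat V$, and note that $\omega m\ge4(1-\sqrt\eta)^2$.

Read $L$ from left to right. Block $j\neq0$ contributes the increment $-\hat J(\xi_j-\hat a)/\hat V$. For $j<d$ we have $\bar c_j=\hat c_-+O(\eta x)$, so this increment has mean $\frac\omega2(1+O(\eta))$. For $d<j\le M$ we have $\bar c_j=\hat c_++O(\eta x)$, so it has mean $-\frac\omega2(1+O(\eta))$. By \eqref{V}, the centered increments have $L^4$ norm at most $C\sqrt\omega$.

We first prove a uniform bound. Let $d'=(d-1)\wedge M$, and suppose that $\omega d'\ge4$. By the maximal inequality for fourth moments and dyadic splitting, with probability at least $1-C(\omega d')^{-2}$,
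\[
|L_t-\E L_t|\le\omega|t|/8+\omega d'/32\qquad\text{for all }-M\le t\le d'.
\]
On this event, for large $n$, we have $L_t\le-\omega|t|/4+\omega d'/32$ for $t<0$, and $L_t\ge\omega t/4-\omega d'/32$ for $1\le t\le d'$. Summing the geometric series,
\[
\frac{\sum_{t>0}e^{L_t}}{\sum_{t<0}e^{L_t}}\ge e^{-\omega d'/16}\,(e^{\omega d'/4}-1)>1.
\]
So the probability of \eqref{err} is at most $C(\omega d')^{-2}$. In particular,
\begin{equation}\label{dom}
p_n(d)\le C\big(1\wedge(m/d)^2\big)\qquad\text{for }0<|d|\le2M.
\end{equation}

Next let $d/m\to s\in(0,\infty)$, and take any sequence of configurations. Passing to a subsequence, we may assume that $\omega m\to\omega_\infty\in[4,\infty]$. If $\omega_\infty=\infty$, the bound $C(\omega d')^{-2}$ tends to zero.

Suppose that $\omega_\infty<\infty$. Then $\omega\to0$, $\omega M\to\infty$, and $d<M$ for large $n$. Also $\hat J=O(x)$, so $c$ stays within $O(x)$ of $\hat a$ on the window. By \eqref{V}, the increments of $L$ have variance $\omega(1+o(1))$, uniformly. The single increment from block $d$ has mean $O(\omega)$. Donsker's theorem for triangular arrays gives
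\[
\big(L_{d+\lfloor u/\omega\rfloor}-L_d\big)_{u\in\mathbb R}\ \Longrightarrow\ \big(\mathcal W_u-|u|/2\big)_{u\in\mathbb R},
\]
locally uniformly. By the H\'ajek--R\'enyi inequality, with probability at least $1-C/K$ we have $L_{d+t}-L_d\le-\omega|t|/4$ for all $|t|\ge K/\omega$ with $|d+t|\le M$. So the tails of the sums in \eqref{err} are negligible. After multiplication by $\omega e^{-L_d}$, the two sums converge jointly in law to
\[
\int_{-\infty}^{-\omega_\infty s}Z\qquad\text{and}\qquad\int_{-\omega_\infty s}^\infty Z.
\]
By the portmanteau theorem, the upper limit of the probability of \eqref{err} is at most $e(\omega_\infty s)\le e(4s)$.

We have shown that $\limsup_np_n(\lfloor sm\rfloor)\le e(4|s|)$ for every $s\ne0$. By \eqref{dom}, the reverse Fatou lemma applies, and Lemma \ref{limit} gives
\[
\limsup_n\frac1m\sum_{|d|\le2M}p_n(d)\le\int_{\mathbb R}e(4|s|)\,ds=\log2.
\]
Since $mh\sim1/(\mathcal I_nx^2)$, the right side of \eqref{total} is at most
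\[
o(\psi)+(1+o(1))\,\frac{A\log2}{\mathcal I_n\,x^2(2x)^q}=(1+o(1))\,\frac{4\log2\cdot A}{\mathcal I_n\,(2x)^{2+q}}.
\]
This matches the lower bound. \qed

\end{document}
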